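\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\MMS}{\texttt{MMS}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Sum-Free Marginals and the Limits of Fairness with Supermodular Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the algorithms for binary supermodular chores extend when marginal costs may be $0$ or any number in a fixed set $A$, bounded and bounded away from zero. For any $n\ge2$ agents, weighted $p$-mean malfare and the largest weighted cost can be approximated within a finite factor using polynomially many value queries if and only if $A$ is \emph{sum-free}. The total cost can be minimized exactly with polynomially many queries if and only if $A\cup\{0\}$ is a \emph{Sidon set}. For $A=[1,\rho]$ we determine the best factor: it is exactly $\rho$ when $\rho<2$, and no finite factor is possible when $\rho\ge2$. The lower bounds are unconditional and exponential in the number of chores, and they hold for arbitrary randomized communication protocols.
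\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose a department must share out its duties among its staff. Each member can absorb some combinations of duties at no cost, and further duties become more burdensome as the workload grows. If every duty that is not free costs exactly one unit, the staff have binary supermodular costs. In practice, one unwelcome duty may cost an hour and another an hour and a half. How much can the burdens vary before a fair division becomes impossible to find?

The binary case is well understood. Barman, Narayan and Verma \cite{BNV} compute leximin allocations and maxmin share allocations in polynomial time. Viswanathan and Zick \cite{VZ} extend the approach to agents with weights, and to a broad family of justice criteria that includes weighted $p$-mean malfare. Their algorithm, General Yankee Swap for Chores, assigns as many chores as possible at zero cost and then apportions the rest. It pays no attention to which chores are left over.

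Beyond two marginal values, the closest work concerns mixed goods and chores. Cousins, Viswanathan and Zick \cite{CVZ} compute leximin allocations for submodular valuations with marginals in $\{-1,0,c\}$, for a positive integer $c$, under a condition called order-neutrality. Fitzsimmons, Viswanathan and Zick \cite{FVZ} show that this condition is automatic for $c\ge2$, and that the problem without it is NP-hard for $c=1$. Vu et al.\ \cite{VNER} rule out any finite approximation of egalitarian welfare in the latter case unless $\mathrm{P}=\mathrm{NP}$. They also prove exponential query lower bounds for marginals in $\{-2,0,c\}$ with $c$ odd. These results concern particular three-element sets.

In this work, we treat supermodular costs with marginals in $A\cup\{0\}$, for any set $A$ with $0<\inf A\le\sup A<\infty$. Fix $n\ge2$ agents and any monotone, homogeneous, positive measure of malfare, such as a weighted $p$-mean or the largest weighted cost. We prove the following.
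\begin{enumerate}
\item \textbf{A finite factor is achievable exactly when $A$ is sum-free.} If $a+a'=a''$ has no solution in $A$, the two-phase approach of \cite{BNV,VZ} achieves the factor $\sup A/\inf A$ with polynomially many queries (Theorem~\ref{thm:upper}). Otherwise, every finite factor requires exponential communication (Theorem~\ref{thm:classification}).
\item \textbf{For intervals, this factor is optimal.} If $A=[1,\rho]$ with $1<\rho<2$, every constant factor below $\rho$ requires exponential communication (Theorem~\ref{thm:tight}).
\item \textbf{The total cost can be minimized efficiently exactly when $A\cup\{0\}$ is a Sidon set.} For every other $A$, even some constant factor above $1$ requires exponential communication (Theorems~\ref{thm:sidon} and~\ref{thm:classification}).
\end{enumerate}
The first two statements have counterparts for the existence of approximate maxmin share allocations, with counterexamples on two agents. We do not determine the best factor for every individual sum-free set.

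The second statement is our main lower bound. The algorithm that achieves $\rho$ only ever asks whether a bundle is free, and yet no subexponential amount of information about the actual costs gives a better constant. The zero marginals are responsible for this. If all marginals lie in $[1,\rho]$, the $(1-1/e)$-approximation for submodular welfare \cite{CCPV}, applied to the valuations $\rho|S|-c_i(S)$, approximates the total cost within $1+(\rho-1)/e$ in expectation.

Our reductions build on known ideas. Encoding a large input in the bundles of one size goes back to Nisan and Segal \cite{NS}, and was used in fair division by Plaut and Roughgarden \cite{PR}. Dobzinski and Vondr\'ak \cite{DV} hide many well-separated good bundles in one submodular function. The matroid in Lemma~\ref{lem:second} is of a kind studied by Balcan and Harvey \cite{BH} and B\'erczi et al.\ \cite{BKSYY}. The main new construction is Lemma~\ref{lem:progression}. It lets the cost of a single extra chore range over almost all of $[1,\rho]$, while every nonzero marginal stays in that interval.

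\section{Preliminaries}\label{sec:prelims}
We write $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$, and we abbreviate $S\cup\{o\}$ and $S\setminus\{o\}$ to $S+o$ and $S-o$. The vector $e_i$ is the $i$th unit vector.

There are $n$ agents $N=[n]$ and a set $O$ of $m$ chores. Agent $i$ has a cost function $c_i:2^O\to\R_{\ge0}$. An \emph{allocation} $X=(X_1,\dots,X_n)$ consists of disjoint bundles, and it is \emph{complete} if they cover $O$. Its cost vector is $c(X)=(c_1(X_1),\dots,c_n(X_n))$.

For a set function $f$ and $o\notin S$, let $\Delta_f(S,o)=f(S+o)-f(S)$. We omit the subscript when it is clear. The function is \emph{supermodular} if $\Delta(S,o)\le\Delta(T,o)$ whenever $S\subseteq T$ and $o\notin T$. It suffices to check this when $|T|=|S|+1$. An equivalent condition is that $f(S)+f(T)\le f(S\cap T)+f(S\cup T)$ for all $S,T$.

Throughout, $A$ is a nonempty set of reals with $a_{\min}=\inf A>0$ and $a_{\max}=\sup A<\infty$. Let $A_0=A\cup\{0\}$ and $\rho(A)=a_{\max}/a_{\min}$. A function $f$ is \emph{$A_0$-supermodular} if $f(\emptyset)=0$, it is supermodular, and all its marginals lie in $A_0$. Such a function is monotone. All agents have $A_0$-supermodular costs; the binary case is $A=\{1\}$.

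The set $A$ is \emph{sum-free} if $a+a'\notin A$ for all $a,a'\in A$, including $a=a'$. For example, any set of odd integers is sum-free, and $[1,\rho]$ is sum-free exactly when $\rho<2$. A set is \emph{Sidon} if $a+a'=b+b'$ holds for its elements only when $\{a,a'\}=\{b,b'\}$ as multisets. Thus $A_0$ fails to be Sidon exactly when it contains numbers with
\begin{equation}\label{eq:quadruple}
a_1<a_2\le a_3<a_4\qquad\text{and}\qquad a_1+a_4=a_2+a_3.
\end{equation}
Moreover, $A$ fails to be sum-free exactly when \eqref{eq:quadruple} has a solution in $A_0$ with $a_1=0$.

\subsection{Justice Criteria}\label{sec:criteria}
\noindent\textbf{Malfare:} A \emph{malfare function} is a map $\Phi:\R^n_{\ge0}\to\R_{\ge0}$ that is nondecreasing in each coordinate, satisfies $\Phi(\lambda x)=\lambda\Phi(x)$ for $\lambda\ge0$, and is positive on nonzero vectors. Given weights $w_i>0$, the main examples are
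\[
\Phi_p(x)=\Big(\sum_{i\in N}w_ix_i^p\Big)^{1/p}\quad(1\le p<\infty)
\qquad\text{and}\qquad
\Phi_{\max}(x)=\max_{i\in N}\frac{x_i}{w_i}.
\]
For $r\ge1$, a complete allocation $X$ is an \emph{$r$-approximation} if $\Phi(c(X))\le r\,\Phi(c(Y))$ for every complete allocation $Y$. A weighted leximin allocation minimizes $\Phi_{\max}$, so our lower bounds cover weighted leximin as well.

\smallskip
\noindent\textbf{Maxmin share:} The share $\MMS_i$ of agent $i$ is the minimum of $\max_j c_i(Y_j)$ over all complete allocations $Y$. A complete allocation $X$ is \emph{$r$-MMS} if $c_i(X_i)\le r\cdot\MMS_i$ for every $i$.

\smallskip
A \emph{value query} asks for a number $c_i(S)$. Running times count queries and operations on numbers as single steps. In a \emph{protocol}, each agent knows her own cost function, and the agents broadcast bits until the transcript determines an allocation. Algorithms and protocols may use public randomness, and must succeed with probability at least $2/3$ on every instance.

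We call a factor $r$ \emph{hard for $A$} if the following holds for every $n\ge2$ and every malfare function on $n$ agents. Every protocol that finds an $r$-approximation uses $2^{\Omega(m)}$ bits in the worst case, and every algorithm that finds one uses $2^{\Omega(m)}$ value queries. The hidden constants may depend on $A$ and $r$.

\subsection{Understanding Sum-Free and Sidon Marginals}
We begin with the positive results that our lower bounds will match. Call a bundle \emph{free} for a cost function if its cost is zero. The algorithms for binary costs rely on the free bundles forming a matroid. Sum-freeness is enough for this.

\begin{lemma}\label{lem:matroid}
Let $A$ be sum-free and let $f$ be $A_0$-supermodular. Then the free bundles of $f$ are the independent sets of a matroid. If $\nu(S)$ denotes $|S|$ minus the rank of $S$ in this matroid, then
\begin{equation}\label{eq:sandwich}
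a_{\min}\,\nu(S)\le f(S)\le a_{\max}\,\nu(S)\qquad\text{for all }S\subseteq O.
\end{equation}
\end{lemma}
\begin{proof}
Call a minimal bundle of positive cost a circuit. By monotonicity, a bundle is free exactly when it contains no circuit. It therefore suffices to verify the circuit elimination axiom: if $C\ne C'$ are circuits, $x\in C\cap C'$ and $W=C\cup C'$, then $W-x$ is not free.

Suppose that $f(W-x)=0$, and choose $y\in C\setminus C'$. Then $f(W-x-y)=0$ as well, so each of the numbers
\[
f(W)=\Delta(W-x,x),\qquad f(W-y)=\Delta(W-x-y,x),\qquad f(W)-f(W-y)=\Delta(W-y,y)
\]
is a marginal of $f$. The first two are positive because $W-y$ contains $C'$. The third is at least $\Delta(C-y,y)=f(C)>0$ by supermodularity. So all three lie in $A$, and the first is the sum of the other two. This is a contradiction.

For \eqref{eq:sandwich}, let $I$ be a maximal free subset of $S$. Add the $\nu(S)$ chores of $S\setminus I$ to $I$ one at a time. Each has a positive marginal at $I$, and hence also at the time it is added. Thus $f(S)$ is a sum of $\nu(S)$ elements of $A$.
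\end{proof}

With this lemma, the two-phase approach of \cite{BNV,VZ} carries over.

\begin{theorem}\label{thm:upper}
If $A$ is sum-free, then for every malfare function a $\rho(A)$-approximation can be found with polynomially many queries, each asking only whether a bundle is free. For $\Phi_p$ and $\Phi_{\max}$, the running time is polynomial in $n$ and $m$. A $\rho(A)$-MMS allocation also exists and can be found in polynomial time.
\end{theorem}
\begin{proof}
Let $\nu_i$ be the function that Lemma~\ref{lem:matroid} associates with $c_i$. The matroid union algorithm \cite[Chapter 42]{Sch} uses independence queries to find, in polynomial time, an allocation $X^0$ of free bundles that covers as many chores as possible. Let $d$ be the number of uncovered chores. Choose $t\in\Z^n_{\ge0}$ minimizing $\Phi(t)$ subject to $\sum_it_i=d$; this takes no queries. Complete $X^0$ to an allocation $X$ by giving any $t_i$ of the uncovered chores to each agent $i$. Then $c_i(X_i)\le a_{\max}t_i$.

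Let $Y$ be any complete allocation. Keeping a maximal free subset of each $Y_i$ leaves $\sum_i\nu_i(Y_i)$ chores uncovered, so this sum is at least $d$. Hence some $s\in\Z^n_{\ge0}$ has $\sum_is_i=d$ and $s_i\le\nu_i(Y_i)$ for all $i$. By \eqref{eq:sandwich},
\[
\Phi(c(X))\le a_{\max}\Phi(t)\le a_{\max}\Phi(s)\le\rho(A)\,\Phi(c(Y)).
\]
To compute $t$ for $\Phi_p$, start from $t=0$ and, $d$ times, increment a coordinate that minimizes $w_i[(t_i+1)^p-t_i^p]$. For $\Phi_{\max}$, increment a coordinate that minimizes $(t_i+1)/w_i$. Both rules select the $d$ smallest terms from $n$ nondecreasing sequences. This minimizes the sum of the selected terms, which is $\Phi_p(t)^p$ in the first case. It also minimizes their maximum, which is $\Phi_{\max}(t)$ in the second.

Finally, each $\nu_i$ is binary supermodular and can be evaluated greedily with at most $m$ queries. For binary supermodular costs, a $1$-MMS allocation exists and can be found in polynomial time \cite{BNV}. By \eqref{eq:sandwich}, a $1$-MMS allocation for $(\nu_i)_{i\in N}$ is $\rho(A)$-MMS for $(c_i)_{i\in N}$.
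\end{proof}

\begin{remark}
Our rule for $\Phi_{\max}$ compares weighted costs \emph{after} the next chore is added. The weighted leximin gain function in the March 2023 version of \cite{VZ} compares them before, which can be suboptimal. With weights $(1,3)$, two chores and $c_i(S)=|S|$, it returns the costs $(1,1)$, although $(0,2)$ has a smaller largest weighted cost.
\end{remark}

When $A_0$ is Sidon, the total cost can be minimized exactly. We use two known facts. First, a monotone submodular valuation $v$ has the \emph{gross substitutes} property if and only if
\begin{equation}\label{eq:gs}
v(S+x+y)+v(S+z)\le\max\{v(S+x+z)+v(S+y),\ v(S+y+z)+v(S+x)\}
\end{equation}
for all $S$ and all distinct $x,y,z\notin S$ \cite{RGP}. Second, for gross substitutes valuations, an allocation maximizing $\sum_iv_i(X_i)$ can be found in polynomial time with value queries \cite{Mur,PL}. Observation \eqref{eq:either} below is a local form of order-neutrality \cite{CVZ,FVZ}.

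\begin{theorem}\label{thm:sidon}
If $A_0$ is Sidon, a complete allocation minimizing $\sum_iw_ic_i(X_i)$ can be found in polynomial time.
\end{theorem}
\begin{proof}
Let $f$ be $A_0$-supermodular. For distinct $y,z\notin T$ we have $\Delta(T,y)+\Delta(T+y,z)=\Delta(T,z)+\Delta(T+z,y)$. The Sidon property gives
\begin{equation}\label{eq:either}
\Delta(T,y)=\Delta(T,z)\qquad\text{or}\qquad\Delta(T,y)=\Delta(T+z,y).
\end{equation}
Fix $S$ and distinct $x,y,z\notin S$. Put $\delta_{xy}=f(S+x+y)+f(S)-f(S+x)-f(S+y)\ge0$, and define $\delta_{xz}$ and $\delta_{yz}$ in the same way. We claim that $\delta_{xy}\ge\min\{\delta_{xz},\delta_{yz}\}$.

Suppose not. Then $\delta_{yz}>0$, so \eqref{eq:either} with $T=S$ shows that $\Delta(S,y)$ and $\Delta(S,z)$ have a common value $a$. For $T=S+x$, the marginals $\Delta(T,y)=a+\delta_{xy}$ and $\Delta(T,z)=a+\delta_{xz}$ differ. Hence \eqref{eq:either} gives
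\[
\Delta(S+x+z,y)=a+\delta_{xy}<a+\delta_{yz}=\Delta(S+z,y),
\]
contrary to supermodularity. This proves the claim.

The claim is exactly \eqref{eq:gs} for $v=-f$. Condition \eqref{eq:gs} is preserved by positive scaling and by adding a multiple of $|S|$. So, with $\lambda=a_{\max}\max_iw_i$, the monotone submodular valuations $v_i(S)=\lambda|S|-w_ic_i(S)$ are gross substitutes. Find an allocation of maximum welfare for them; by monotonicity we may take it to be complete. The welfare of a complete allocation is $\lambda m-\sum_iw_ic_i(X_i)$, so this allocation is optimal.
\end{proof}

\section{A General Lower Bound for Supermodular Chores}\label{sec:framework}
All our lower bounds come from one reduction. Two agents must split $2h$ chores. The first has a private list of cheap bundles of size $h$. The second can take $h$ chores for free, unless they are close to a bundle on her own private list. A good allocation exists only if the two lists fit together, and finding this out requires solving set disjointness.

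\subsection{Sufficient Conditions for Hardness}
For a family $\mathcal C$ of bundles, let $\dist(S,\mathcal C)=\min_{C\in\mathcal C}|S\triangle C|$, which is $\infty$ if $\mathcal C$ is empty. Let $0\le\alpha<\gamma$ with $\gamma\in A$, and let $L$ be a positive integer. We say that $A$ is \emph{$(\alpha,\gamma,L)$-hiding} if, for every $h\ge1$, every set $O$ of $2h$ chores and every family $\mathcal C$ of $h$-element subsets of $O$, there is an $A_0$-supermodular function $f_{\mathcal C}$ with the following properties.
\begin{description}
\item[(H1) Listed bundles are cheap:] $f_{\mathcal C}(C)=\alpha$ for every $C\in\mathcal C$.
\item[(H2) Large or distant bundles are expensive:] $f_{\mathcal C}(S)\ge\gamma$ if $|S|>h$, and also if $|S|=h$ and $\dist(S,\mathcal C)\ge L$.
\item[(H3) Locality:] $f_{\mathcal C}(S)$ depends only on $h$, $|S|$ and $\min\{\dist(S,\mathcal C),L\}$.
\end{description}

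Given such a set $A$ and an integer $\ell\ge1$, we build the following instances. The chores form $2\ell$ disjoint blocks $B_{j,b}$ of size $2L$, for $j\in[\ell]$ and $b\in\{0,1\}$. Thus $m=4L\ell$ and $h=2L\ell$. For $\sigma\in\{0,1\}^\ell$, let
\[
C_\sigma=\bigcup_{j\in[\ell]}B_{j,\sigma_j}\qquad\text{and}\qquad D_\sigma=O\setminus C_\sigma.
\]
These sets have size $h$. For $\sigma\ne\sigma'$ they satisfy
\begin{equation}\label{eq:code}
|C_\sigma\triangle C_{\sigma'}|\ge4L\qquad\text{and}\qquad|D_\sigma\cap D_{\sigma'}|\le h-2L.
\end{equation}
For $V\subseteq\{0,1\}^\ell$, define
\[
g_V(S)=\max\Big(\{0,\ |S|-h\}\cup\big\{|S\cap D_\sigma|-(h-L):\sigma\notin V\big\}\Big).
\]
For $U,V\subseteq\{0,1\}^\ell$, the instance $\mathcal I(U,V)$ has the costs
\[
c_1=f_{\{C_\sigma:\,\sigma\in U\}},\qquad c_2=\gamma\,g_V,\qquad c_i(S)=\gamma|S|\quad\text{for }i\ge3.
\]

\subsection{Analysis}
Since $\gamma\in A$, the next lemma shows that all these costs are $A_0$-supermodular. It is a special case of known matroid constructions \cite{BH,BKSYY}, and we include a short proof.

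\begin{lemma}\label{lem:second}
The function $g_V$ is binary supermodular.
\end{lemma}
\begin{proof}
The function $g=g_V$ is a maximum of terms $\lambda_P(S)=|S\cap P|-b_P$, where $(P,b_P)$ is $(\emptyset,0)$, $(O,h)$, or $(D_\sigma,h-L)$ for some $\sigma\notin V$. Each term is integral with marginals in $\{0,1\}$, so the same holds for $g$. Also $g(\emptyset)=0$.

Given $S$ and $T$, choose $P$ and $Q$ with $g(S)=\lambda_P(S)$ and $g(T)=\lambda_Q(T)$. We have
\[
|S\cap P|+|T\cap Q|\le|S\cap T\cap P\cap Q|+|(S\cup T)\cap(P\cup Q)|.
\]
If $P\subseteq Q$, this gives $g(S)+g(T)\le\lambda_P(S\cap T)+\lambda_Q(S\cup T)\le g(S\cap T)+g(S\cup T)$. The case $Q\subseteq P$ is symmetric. Otherwise $P$ and $Q$ are two distinct sets of the form $D_\sigma$, and \eqref{eq:code} gives
\[
g(S)+g(T)\le(h-2L)+|S\cup T|-2(h-L)=|S\cup T|-h\le g(S\cap T)+g(S\cup T).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gap}
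If $U\cap V\ne\emptyset$, then $\mathcal I(U,V)$ has a complete allocation with cost vector $\alpha e_1$. If $U\cap V=\emptyset$, then every complete allocation gives some agent a cost of at least $\gamma$.
\end{lemma}
\begin{proof}
If $\sigma\in U\cap V$, give $C_\sigma$ to agent $1$ and $D_\sigma$ to agent $2$. Agent $1$ has cost $\alpha$ by (H1), and agent $2$ has cost $0$ by \eqref{eq:code}.

Conversely, suppose that every agent has cost below $\gamma$ in a complete allocation $X$. Then $X_i=\emptyset$ for $i\ge3$, and $g_V(X_2)=0$. Hence $|X_2|\le h$ and $|X_1|\ge h$. By (H2), $|X_1|=h$ and $|X_1\triangle C_\sigma|<L$ for some $\sigma\in U$. Taking complements gives $|X_2\triangle D_\sigma|<L$, so $|X_2\cap D_\sigma|>h-L$. Since $g_V(X_2)=0$, we must have $\sigma\in V$.
\end{proof}

In the set disjointness problem, two players hold subsets of a universe of size $u$ and must decide whether they intersect. Any randomized protocol that succeeds with probability $2/3$ needs $\Omega(u)$ bits \cite{KS,Raz}.

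\begin{theorem}\label{thm:framework}
If $A$ is $(\alpha,\gamma,L)$-hiding, then every $r\ge1$ with $r\alpha<\gamma$ is hard for $A$.
\end{theorem}
\begin{proof}
Fix $n\ge2$ and $\Phi$, and number the agents so that $\Phi(e_1)\le\Phi(e_i)$ for all $i$. We may assume that $m=4L\ell$, since an instance can be padded with chores whose marginal cost is always zero.

Suppose that Alice holds $U$ and Bob holds $V$. They simulate an $r$-approximation protocol on $\mathcal I(U,V)$, with Alice playing agent $1$ and Bob playing the others. With two more bits they learn whether every agent has cost below $\gamma$ in the output $X$. Assume that the protocol succeeds. If $U\cap V=\emptyset$, the answer is no by Lemma~\ref{lem:gap}. If $U\cap V\ne\emptyset$, the same lemma gives, for every $i$,
\[
c_i(X_i)\,\Phi(e_1)\le c_i(X_i)\,\Phi(e_i)\le\Phi(c(X))\le r\alpha\,\Phi(e_1)<\gamma\,\Phi(e_1),
\]
so the answer is yes. They have solved disjointness on a universe of size $2^\ell$. The protocol therefore uses $\Omega(2^{m/(4L)})$ bits.

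By (H3) and the definitions of the other costs, each agent's costs lie in a publicly known set of at most $(m+1)(L+1)$ numbers. A value query can thus be answered with $O(\log m)$ bits, and the query bound follows.
\end{proof}

The same conditions also limit the existence of fair allocations.

\begin{prop}\label{prop:mms}
If $A$ is $(\alpha,\gamma,L)$-hiding, there is a two-agent instance that has no $r$-MMS allocation for any $r\ge1$ with $r\alpha<\gamma$.
\end{prop}
\begin{proof}
Take $\ell=2$, $c_1=f_{\{C_{00},C_{11}\}}$ and $c_2=f_{\{C_{01},C_{10}\}}$. Each of the two families partitions $O$, so both shares are at most $\alpha$. Suppose that both agents have cost below $\gamma$ in a complete allocation $X$. By (H2), both bundles have size $h$, the bundle $X_1$ is at distance less than $L$ from $C_{00}$ or $C_{11}$, and $X_2$ is at distance less than $L$ from $C_{01}$ or $C_{10}$. Taking complements, $X_1$ is also at distance less than $L$ from $C_{10}$ or $C_{01}$. By the triangle inequality, this contradicts \eqref{eq:code}.
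\end{proof}

\section{Applying the General Lower Bound}
We now give two constructions of the functions $f_{\mathcal C}$. The first needs only one additive relation in $A_0$.

\begin{lemma}\label{lem:quadruple}
If $a_1,a_2,a_3,a_4\in A_0$ satisfy \eqref{eq:quadruple}, then $A$ is $(a_1,a_2,1)$-hiding.
\end{lemma}
\begin{proof}
Define
\[
f_{\mathcal C}(S)=\begin{cases}
0&\text{if }|S|<h,\\
a_1&\text{if }S\in\mathcal C,\\
a_2&\text{if }|S|=h\text{ and }S\notin\mathcal C,\\
a_1+a_4(|S|-h)&\text{if }|S|>h.
\end{cases}
\]
The marginal $\Delta(S,o)$ is $0$ for $|S|<h-1$, lies in $\{a_1,a_2\}$ for $|S|=h-1$, lies in $\{a_3,a_4\}$ for $|S|=h$, and is $a_4$ for $|S|>h$. So the marginals lie in $A_0$ and never decrease as $|S|$ grows. Properties (H1)--(H3) follow directly from the definition.
\end{proof}

\begin{theorem}\label{thm:classification}
If $A$ is not sum-free, then every finite factor is hard for $A$, and some two-agent instance has no $r$-MMS allocation for any finite $r$. If $A_0$ is not Sidon, then some factor $r>1$ is hard for $A$.
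\end{theorem}
\begin{proof}
In both cases \eqref{eq:quadruple} has a solution, so Lemma~\ref{lem:quadruple} applies. In the first case we can take $a_1=0$, and then $ra_1<a_2$ for every $r$. In the second, $ra_1<a_2$ for some $r>1$. Now apply Theorem~\ref{thm:framework} and Proposition~\ref{prop:mms}.
\end{proof}

Together with Theorems~\ref{thm:upper} and~\ref{thm:sidon}, this proves the first and third statements of the introduction.

\begin{remark}
When $A$ is not sum-free, the additive error is large as well. Take $\lfloor m/(4\ell)\rfloor$ copies of $\mathcal I(U,V)$ on disjoint sets of chores, and sum each agent's costs over the copies. The minimum total cost is $0$ if $U\cap V\ne\emptyset$, and at least $a_2\lfloor m/(4\ell)\rfloor$ otherwise. Telling these cases apart takes $\Omega(2^\ell)$ bits. Choosing $\ell$ to be a large multiple of $\log m$ shows that no protocol with polynomial communication can guarantee total cost $o(m/\log m)$, even on instances whose chores can all be done for free.
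\end{remark}

For $A=[1,\rho]$ with $\rho<2$, Lemma~\ref{lem:quadruple} only rules out factors below $(1+\rho)/2$, since \eqref{eq:quadruple} forces $a_2\le(a_1+a_4)/2$. To reach $\rho$, we let the cost rise gradually with the distance from $\mathcal C$. The distance function need not be supermodular, so we add a quadratic term that absorbs its violations.

\begin{lemma}\label{lem:progression}
Let $K\ge2$ be an integer and let $M=K^2+2K-1$. Suppose that $A$ contains the arithmetic progression $\alpha,\alpha+\eta,\dots,\alpha+M\eta=\beta$, where $\eta>0$. Then $A$ is $(\alpha,\gamma,K^2)$-hiding for
\[
\gamma=\beta-(3K-1)\eta\ \ge\ \beta-\frac{3(\beta-\alpha)}{K}.
\]
\end{lemma}
\begin{proof}
The displayed inequality follows from $M\ge K^2$. Also $\gamma=\alpha+(K^2-K)\eta$, so $\gamma\in A$ and $\gamma>\alpha$. For a bundle $S$, put
\[
k(S)=|S|-h+1\qquad\text{and}\qquad\tau(S)=\min\{\dist(S,\mathcal C),K^2\}.
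\]
Adding or removing one chore changes $\tau$ by at most $1$. When $k(S)\ge1$, define the nonnegative integer
\begin{equation}\label{eq:F}
F(S)=\big((K-k(S))^+\big)^2+\big(\tau(S)-K\,k(S)\big)^+.
\end{equation}
The cost function is
\[
f_{\mathcal C}(S)=\begin{cases}
0&\text{if }k(S)\le0,\\
\beta\,k(S)-\eta\,\big(2K^2-F(S)\big)&\text{if }k(S)\ge1.
\end{cases}
\]
It vanishes on the empty set and satisfies (H3). We verify the remaining properties in three steps.

\smallskip
\noindent\textbf{Step 1: Bundles of size $h$.} Here $k(S)=1$, and
\[
2K^2-F(S)=M-(\tau(S)-K)^+.
\]
Hence $f_{\mathcal C}(S)=\alpha+\eta\,(\tau(S)-K)^+$, which is a member of the progression between $\alpha$ and $\gamma$. It equals $\alpha$ when $S\in\mathcal C$, and it equals $\gamma$ when $\dist(S,\mathcal C)\ge K^2$. This proves (H1), and (H2) for $|S|=h$.

\smallskip
\noindent\textbf{Step 2: The marginals.} If $k(S)<0$, then $\Delta(S,o)=0$. If $k(S)=0$, then $\Delta(S,o)=f_{\mathcal C}(S+o)$, which lies in $A$ and is at most $\gamma$ by Step~1. If $k(S)\ge1$, then
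\[
\Delta(S,o)=\beta-\eta\,\big(F(S)-F(S+o)\big).
\]
When $o$ is added, the first term of \eqref{eq:F} falls by an amount between $0$ and $2K-3$. The quantity $\tau-Kk$ falls by an amount between $K-1$ and $K+1$, so the second term falls by an amount between $0$ and $K+1$. Thus $F(S)-F(S+o)$ is an integer between $0$ and $3K-2$. It follows that $\Delta(S,o)$ is a member of the progression that exceeds $\gamma$.

All marginals therefore lie in $A_0$. In addition, $f_{\mathcal C}(S)>\gamma$ whenever $|S|>h$, which completes (H2).

\smallskip
\noindent\textbf{Step 3: Supermodularity.} Let $x,y\notin S$ be distinct, and write $k=k(S)$. We must show that $\Delta(S,x)\le\Delta(S+y,x)$. If $k<0$, the left side is zero. If $k=0$, Step~2 gives $\Delta(S,x)\le\gamma<\Delta(S+y,x)$. If $k\ge1$, the inequality is equivalent to
\begin{equation}\label{eq:local}
F(S)+F(S+x+y)-F(S+x)-F(S+y)\ge0.
\end{equation}

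\textbf{Case 1:} $k+1\ge K$. Since $\tau\le K^2$, we have $F(S+x)=F(S+y)=0$, and \eqref{eq:local} holds.

\textbf{Case 2:} $k+2\le K$. The first term of \eqref{eq:F} contributes
\[
(K-k)^2+(K-k-2)^2-2(K-k-1)^2=2
\]
to the left side of \eqref{eq:local}. For the second term, let $s=\min\{\tau(S),\tau(S+x+y)\}$, and consider the convex function $\psi(j)=(s-Kj)^+$. The second term is at least $\psi(k)$ at $S$, and at least $\psi(k+2)$ at $S+x+y$. Each of $S+x$ and $S+y$ differs by one chore from both $S$ and $S+x+y$. So $\tau\le s+1$ on these two bundles, and the second term is at most $\psi(k+1)+1$ on each. Its total contribution is therefore at least
\[
\psi(k)+\psi(k+2)-2\psi(k+1)-2\ge-2.
\]
Adding the two contributions proves \eqref{eq:local}.
\end{proof}

We can now show that the factor in Theorem~\ref{thm:upper} is optimal for intervals.

\begin{theorem}\label{thm:tight}
For all $1\le r<\rho$, there is a finite sum-free set of rationals $A'\subseteq[1,\rho]$ such that $r$ is hard for $A'$, and some two-agent instance with marginals in $A'\cup\{0\}$ has no $r$-MMS allocation.

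Consequently, let $A=[1,\rho]$, and fix any $n\ge2$ and any malfare function. The best constant factor achievable with $2^{o(m)}$ value queries or bits is exactly $\rho$ if $\rho<2$, and no finite factor is achievable if $\rho\ge2$. The same holds for the least $r$ such that every instance has an $r$-MMS allocation.
\end{theorem}
\begin{proof}
For $K\ge2$ and $M=K^2+2K-1$, let $q$ be the least odd integer with $q\ge2M/(\rho-1)$. Let
\[
A'=\{(q+2j)/q:\ j=0,1,\dots,M\}.
\]
This set is sum-free because all its numerators are odd. It is an arithmetic progression from $\alpha=1$ to $\beta=1+2M/q\le\rho$. Since $q<2M/(\rho-1)+2$, we have $\beta\to\rho$ as $K\to\infty$. By Lemma~\ref{lem:progression}, $A'$ is $(1,\gamma,K^2)$-hiding with $\gamma\ge\beta-3(\beta-1)/K$. Fix $K$ large enough that $\gamma>r$, and apply Theorem~\ref{thm:framework} and Proposition~\ref{prop:mms}.

Every instance for $A'$ is an instance for $[1,\rho]$. For $\rho<2$, the matching upper bounds are given by Theorem~\ref{thm:upper}, whose queries have one-bit answers. For $\rho\ge2$, the interval is not sum-free and Theorem~\ref{thm:classification} applies.
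\end{proof}

\begin{remark}
The factors ruled out above are also NP-hard to achieve when the costs are given by Boolean circuits, provided the marginals used in the construction are rational. Given a formula on $\ell$ variables, let $U$ be its set of satisfying assignments and let $V=\{0,1\}^\ell$. Then $c_2(S)=\gamma(|S|-h)^+$. To evaluate $c_1(S)$, enumerate the $O(m^L)$ bundles at distance less than $L$ from $S$, and test whether each equals $C_\sigma$ for a satisfying assignment $\sigma$. This takes polynomial time because $L$ is a constant. As in Theorem~\ref{thm:framework}, an $r$-approximation with $r\alpha<\gamma$ reveals whether the formula is satisfiable.
\end{remark}

\end{document}
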